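\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Conv}{Conv}

\title{Distributional Robustness from Inexact Fits:\\ Sharp Minimax Theorems for Data Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convenient way to serve several groups with one model is to mix their data and train on the result. Thudi and Maddison justified this for group distributionally robust optimization (group DRO): over bounded functions, \emph{some exact} minimizer of the hardest mixture is worst-case optimal. But training is inexact, and the hardest mixture can turn an arbitrarily small fitting error into a constant worst-group error. We prove minimax theorems that hold for \emph{every} model within $\delta$ of optimal on a suitable mixture. First, for $k$ groups and any exp-concave loss, possibly unbounded, one concave maximization gives a mixture on which all such models are within $O(\sqrt{k\delta}+k\delta)$ of the DRO value. For cross-entropy our bound is exactly the best possible, for every $k$ and $\delta$. Second, any bounded convex loss can be reshaped to give the rate $(k\delta)^{1/3}$, and in general no bounded surrogate loss gives a better rate. The theorem of Thudi and Maddison is the limit $\delta\to0$. Third, we replace $k$ by a measure of covariate overlap, which for squared error is tight up to a universal constant. Infinite sets of distributions can be handled, whatever their labels, exactly when their covariate laws are uniformly integrable.
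\end{abstract}

\section{Introduction}

A single model often has to serve several populations or tasks. Distributionally robust optimization (DRO) judges it by its largest risk over the corresponding distributions, and the case of finitely many is known as group DRO~\citep{sagawa}. An attractive approach is to leave the training pipeline alone and change only the proportions in which the sources are mixed~\citep{doremi}. This takes one final training run, and it applies to any learning algorithm.

\citet{mixmax} gave this approach a foundation. Their Theorem~3.1 considers finitely many groups, a bounded continuous convex loss, and the class of all functions with a given bound. It states that some minimizer of the \emph{hardest} mixture, the one with the largest optimal risk, solves group DRO. Their method MixMax computes this mixture. They point out that their guarantee requires optimal fitting, and they ask for extensions beyond their assumptions.

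Optimal fitting is a real restriction. A boosted tree or a transformer only comes within some $\delta>0$ of the optimal risk on its training mixture, and we do not control where it makes its errors. The hardest mixture gives no protection against this: for every $\delta$ there are two groups for which such a model misses the DRO value by $3/4$ (Fact~\ref{fact:hardest}). So we ask for a stronger kind of minimax theorem. \emph{Is there a mixture on which every good model is robust, and how robust can we make it?}

We answer both questions. For exp-concave losses the right mixture maximizes the optimal risk plus a logarithmic barrier on the weights. The barrier gives each group a risk margin inversely proportional to its weight, and this margin absorbs the fitting error that a lightly weighted group can hide. Our contributions are:
\begin{enumerate}
\item A minimax theorem for all approximate minimizers of exp-concave losses, over any convex class. For cross-entropy it determines the worst-case cost of inexact fitting exactly (Theorem~\ref{thm:main}).
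\item An extension to all bounded convex losses with the optimal rate (Theorem~\ref{thm:convex}). It implies the theorem of Thudi and Maddison (Corollary~\ref{cor:tm}).
\item A bound that does not depend on the number of groups. For squared error it is tight within a factor of $16$ for every set of covariate laws (Theorem~\ref{thm:overlap}).
\item A sparse mixture for infinite sets of distributions, with a necessary and sufficient condition on the covariates (Theorem~\ref{thm:infinite} and Corollary~\ref{cor:ui}).
\end{enumerate}

\section{Preliminaries}

Let $P$ be a set of probability distributions on $\cX\times\cY$, let $\cO\subset\mathbb R^d$ be convex, and let $\cL:\cO\times\cY\to[0,\infty]$ be a measurable loss. Let $\cF$ be any convex set of measurable functions $\cX\to\cO$, for instance all those with a given bound. Write $R_p(f)=\int\cL(f(x),y)\,dp(x,y)$. The DRO value, which we assume is finite, is
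\begin{equation}
V=\inf_{f\in\cF}\sup_{p\in P}R_p(f),\tag{DRO}
\end{equation}
and the \emph{gap} of a model is $\gap(f)=\sup_{p\in P}R_p(f)-V$.

A \emph{mixture} is a finitely supported probability vector $\lambda$ on $P$, and $\Delta^P$ is the set of mixtures. Put $R_\lambda=\sum_p\lambda_pR_p$ and $H(\lambda)=\inf_{f\in\cF}R_\lambda(f)$. The function $H$ is concave with $0\le H\le V$, and its maximizers are the hardest mixtures. We call $f\in\cF$ a \emph{$\delta$-fit} of $\lambda$ if
\[
R_\lambda(f)\le H(\lambda)+\delta .
\]
The model may come from a non-convex subclass of $\cF$. In that case $\delta$ includes approximation error as well as estimation and optimization error. The best guarantee that data mixing can offer at accuracy $\delta>0$ is
\[
\Phi_P(\delta)=\inf_{\lambda\in\Delta^P}\ \sup\{\gap(f): f\text{ is a $\delta$-fit of }\lambda\}.
\]

A loss is \emph{$\alpha$-exp-concave} if $o\mapsto e^{-\alpha\cL(o,y)}$ is concave for every $y$. Cross-entropy is $1$-exp-concave on the whole probability simplex. By \emph{bounded regression} we mean $\cL(o,y)=(o-y)^2$ with $\cO=\cY=[-1,1]$ and $\cF$ the set of all measurable functions.

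\section{Group DRO is Solved by Approximately Fitting a Mixture}
\label{sec:main}

We begin with the reason for leaving the hardest mixture.

\begin{fact}
\label{fact:hardest}
For every $\delta\in(0,1)$ there is a bounded regression problem with two groups whose hardest mixture is unique, has a unique minimizer, and has a $\delta$-fit with gap $3/4$.
\end{fact}
\begin{proof}
Let $\cX=\{a,b\}$. Under $p_1$ the input is $b$ with probability $\delta$, and the label is an independent fair $\pm1/2$. Under $p_2$ we always see $(b,0)$. The zero function is optimal for every mixture, so $H(\lambda)=\lambda_1/4$ and $V=1/4$. The hardest mixture is $p_1$. The indicator of $b$ has risk $1/4+\delta$ on $p_1$ and risk $1$ on $p_2$.
\end{proof}

For $|P|=k\ge2$ we instead maximize, over mixtures with positive entries, the concave objective
\begin{equation}
\label{eq:barrier}
J_\eta(\lambda)=H(\lambda)+\eta\sum_{p\in P}\log\lambda_p .
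\end{equation}
To state the sharp bound, let $\kl(a\|b)$ be the Kullback--Leibler divergence between Bernoulli laws. For $t>0$ let $u$ be the unique positive solution of $\kl\big(\tfrac1k\,\big\|\,\tfrac{e^{-u}}k\big)=t$, and let $v=\log\frac{k-1}{k-e^{-u}}<0$. Define the positive numbers
\[
\eps_k(t)=u,\qquad \eta_k(t)=\frac{t+e^v-1-v}{1-e^{v-u}} .
\]
In Appendix~\ref{app:main}, which also proves the next theorem, we check that
\begin{equation}
\label{eq:size}
\max\big\{\sqrt{2kt/3},\ kt\big\}\le\eps_k(t)\le\sqrt{2kt}+kt .
\end{equation}

\begin{theorem}[DRO = Inexact Data Mixing]
\label{thm:main}
Let $k\ge2$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Let $|P|=k$, let $\cL$ be $\alpha$-exp-concave, and set $\eta=\eta_k(\alpha\delta)/\alpha$. Then $J_\eta$ has a unique maximizer $\lambda$, and every $\delta$-fit $f$ of $\lambda$ satisfies
\[
\max_{p\in P}R_p(f)\ \le\ H(\lambda)+\frac{\eps_k(\alpha\delta)}{\alpha}\ \le\ V+\sqrt{\frac{2k\delta}{\alpha}}+k\delta .
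\]
\item[(b)] No rule for choosing mixtures has a better guarantee. For cross-entropy there is a set $P$ of $k$ distributions with $\Phi_P(\delta)=\eps_k(\delta)$.
\end{enumerate}
\end{theorem}

The theorem does not assume that the loss is bounded, or that minimizers exist or are unique. In particular it covers cross-entropy under arbitrary covariate shift, with no lower bound on the label probabilities and no dependence on the number of labels.

\subsection{All Bounded Convex Losses}

Without curvature, no mixture need work. Take $\cL(o,y)=|o-y|$ on $[0,1]\times\{0,1\}$, one input, and two groups with labels $0$ and $1$. Every mixture has an exact minimizer in $\{0,1\}$, and this minimizer has gap $1/2$. A small change to the training loss repairs this. In the next theorem $R_p$, $H$ and the gap refer to the original loss $\cL$. The proof is in Appendix~\ref{app:convex}.

\begin{theorem}[Convex Losses]
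\label{thm:convex}
Let $k\ge2$ and $0<k\delta\le M$.
\begin{enumerate}
\item[(a)] Let $|P|=k$, and let $\cL$ take values in $[0,M]$ and be convex in its first argument. Put $\alpha=(k\delta/M)^{1/3}/(2M)$ and
\[
\cS=-\alpha^{-1}\log(1-\alpha\cL)\in[0,2M].
\]
Let $\lambda$ be the mixture that Theorem~\ref{thm:main} gives for $\cS$. Every $\delta$-fit $f$ of $\lambda$ under $\cS$ satisfies
\[
\max_{p\in P}R_p(f)\le H(\lambda)+4(M^2k\delta)^{1/3}.
\]
\item[(b)] Let $M=1$ and $\cL(o,y)=|o-y|$ on $[0,1]\times\{0,1\}$. Let $\cS:[0,1]\times\{0,1\}\to[0,2]$ be any surrogate loss, possibly depending on $k$ and $\delta$. There is a set of at most $k$ distributions on a finite domain, with $\cF$ the set of all functions, for which every mixture has a $\delta$-fit under $\cS$ with gap larger than $(k\delta)^{1/3}/80$.
\end{enumerate}
\end{theorem}

Part (a) also covers the $0$--$1$ loss of randomized classifiers, which is linear on the simplex. Its limit is the known existence theorem.

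\begin{corollary}[Theorem 3.1 of \citealp{mixmax}]
\label{cor:tm}
Let $P$ be finite, $\cO$ closed, and $\cF$ the set of all measurable functions with a given bound. Let $\cL$ be bounded, and convex and continuous in its first argument. Then a DRO solution exists, and it minimizes $R_\lambda$ for every hardest mixture $\lambda$.
\end{corollary}
\begin{proof}
Letting $\delta\to0$ in Theorem~\ref{thm:convex}(a) gives $V=\sup H$, which is trivial if $|P|=1$. In $L^2$ of the average covariate law, $\cF$ is closed, bounded and convex, and $\max_pR_p$ is convex and continuous. By weak compactness it has a minimizer $f^*$. For a hardest $\lambda$ we get $R_\lambda(f^*)\le V=H(\lambda)$.
\end{proof}

\subsection{Group DRO by Approximate Maximization}

The maximization of~\eqref{eq:barrier} can be inexact too. The same objective also handles unbounded $\ell_2^2$ loss, which is not exp-concave. Both facts are proved in Appendix~\ref{app:facts}.

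\begin{fact}
\label{fact:approx}
Let $|P|=k$, let $\cL$ be $\alpha$-exp-concave, and set $\eta=8\delta+\sqrt{8\delta/(\alpha k)}$. If $J_\eta(\lambda)\ge\max J_\eta-\delta$, then every $\delta$-fit of $\lambda$ has gap at most $6\sqrt{k\delta/\alpha}+8k\delta$.
\end{fact}

\begin{fact}
\label{fact:l2}
Let $|P|=k$, $\cL(o,y)=\|o-y\|_2^2$, $V>0$ and $\eta=\sqrt{V\delta/k}$. Every $\delta$-fit $f$ of the maximizer of $J_\eta$ satisfies $\max_pR_p(f)\le(\sqrt V+\sqrt{k\delta})^2$.
\end{fact}

First-order information about $H$ comes from fitting itself. If $f$ is a $\delta$-fit of a mixture $\lambda$ with positive entries, then $H(\pi)\le H(\lambda)+\delta+\sum_p(\pi_p-\lambda_p)R_p(f)$ for all $\pi$. So the group risks of $f$ form a $\delta$-supergradient of $H$.

\section{Covariate Overlap Determines the Cost of Inexact Fitting}
\label{sec:overlap}

The factor $k$ is pessimistic when the groups see similar inputs. We now identify what should replace it. Call a finite loss \emph{$(G,m)$-curved}, for $G,m>0$, if some measurable $\rho:\cO\times\cO\to[0,1]$ satisfies, for all $o,o',y$,
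\[
|\cL(o,y)-\cL(o',y)|\le G\rho(o,o'),\qquad
\cL\Big(\frac{o+o'}2,y\Big)\le\frac{\cL(o,y)+\cL(o',y)}2-m\rho(o,o')^2 .
\]
Lipschitz, strongly convex losses on a bounded $\cO$ are curved. Bounded regression is $(8,1)$-curved with $\rho=|o-o'|/2$.

For probability laws $\mu,\nu$ on $\cX$, and a nonempty set $\cM$ of such laws, define
\[
w_\delta(\mu,\nu)=\sup\Big\{\int g\,d\mu:\ 0\le g\le1,\ \int g^2d\nu\le\delta\Big\},\qquad
\omega_\cM(\delta)=\sup_{\lambda\in\Delta^\cM}\sum_{\mu}\lambda_\mu\,w_\delta(\mu,\mu_\lambda),
\]
where $\mu_\lambda=\sum_\mu\lambda_\mu\mu$. Here $w_\delta$ is the largest error on $\mu$ that can go unnoticed under $\nu$, and $\omega_\cM$ averages it over the components of a mixture. Neither depends on the labels.

\begin{theorem}[Group DRO by Overlap]
\label{thm:overlap}
Let $\cM$ be any nonempty set of laws on $\cX$ and let $\delta>0$. If $\cL$ is $(G,m)$-curved, every finite $P$ with covariate laws in $\cM$ satisfies $\Phi_P(\delta)\le G\,\omega_\cM(\delta/m)$. For bounded regression, the supremum over all such $P$ satisfies
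\[
\tfrac12\,\omega_\cM(\delta)\ \le\ \sup_P\Phi_P(\delta)\ \le\ 8\,\omega_\cM(\delta).
\]
\end{theorem}

As an example, suppose that some probability law $\nu$ satisfies
\begin{equation}
\label{eq:cover}
\mu(A)\le C\nu(A)+\beta\qquad\text{for all }\mu\in\cM\text{ and all measurable }A .
\end{equation}
Then $\omega_\cM(\delta)\le\beta+\sqrt{C\delta}$. Appendix~\ref{app:overlap} proves this together with the theorem. Any $k$ laws satisfy~\eqref{eq:cover} with $C=k$ and $\beta=0$, and without covariate shift we can take $C=1$. The law $\nu$ need not be a mixture of the groups.

\subsection{Infinite Sets of Distributions}

When $P$ is infinite, a mixture must protect distributions that it never samples. Condition~\eqref{eq:cover} is enough for this, and few components are needed. The proofs are in Appendix~\ref{app:infinite}.

\begin{theorem}[Sparse Mixtures]
\label{thm:infinite}
Let $\cL$ be $(G,m)$-curved, and let $P$ be any set of distributions whose covariate laws satisfy~\eqref{eq:cover}. Let $\delta>0$ and $\sigma=\delta/m$. There is a mixture of at most $\lceil G/\delta\rceil$ members of $P$ whose $\delta$-fits all have gap at most
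\[
G\Big(\beta+\sqrt{2C\sigma\log(1+1/\sigma)}\Big).
\]
\end{theorem}

Call $\cM$ \emph{uniformly integrable} if for every $\beta>0$ it satisfies~\eqref{eq:cover} for some $C$ and $\nu$.

\begin{corollary}[When Data Mixing Suffices]
\label{cor:ui}
In bounded regression, $\lim_{\delta\to0}\Phi_P(\delta)=0$ holds for every set $P$ with covariate laws in $\cM$ if and only if $\cM$ is uniformly integrable. The ``if'' direction holds for every curved loss and convex class.
\end{corollary}

\section{Related Work}

\paragraph{Distributionally Robust Optimization} The principle that a minimax rule is Bayes for a least favourable prior goes back to \citet{wald}. \citet{gd} developed it as a maximum entropy principle for general losses, and \citet{farnia} applied it to supervised learning. \citet{sagawa}, \citet{slowik} and \citet{mixmax} relate DRO solutions to minimizers of mixtures, and \citet{kalogerias} obtain strong duality for non-convex functional programs with atomless data. Minimax equalities for unbounded losses and infinite sets are therefore well known. Such results identify the value or a saddle point. What we add is control of all approximate minimizers, with matching lower bounds. The closest quantitative result we know is by \citet{elenter}. They bound the constraint violation of Lagrangian minimizers in a rich parametric class, under strong convexity and conditioning assumptions. We change the weights instead, and need no conditioning assumption.

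\paragraph{Data Mixing} \citet{mansour} and \citet{hoffman} use Brouwer's theorem to find weights for which one specific combination of source models does well on all sources. Our fixed-point argument for Theorem~\ref{thm:overlap} follows their idea, applied to the whole set of $\delta$-fits. \citet{cortes} prove a saddle-point theorem for gated generative models and suggest training a single model on the least favourable mixture. \citet{chen} also allow an approximate fitting oracle, but call it on many mixtures and randomize over the outputs. Our guarantees are for one model fitted to one mixture.

\paragraph{Exploration in Online Learning} The maximizer of~\eqref{eq:barrier} has the form of inverse gap weighting from contextual bandits~\citep{abe,foster}, where a similar trade-off turns regression error $\delta$ into regret $\sqrt{k\delta}$. We borrow that idea. The second inequality in~\eqref{eq:central} is a version of the central condition for exp-concave losses~\citep{vanerven}. The proof of Theorem~\ref{thm:infinite} combines greedy selection in the style of \citet{badoiu}, the be-the-leader inequality~\citep{kalai}, and a coverage potential like that of \citet{coverage}.

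\section{Conclusion}

We showed that one well-chosen mixture makes every accurate model distributionally robust. The worst-case cost of fitting error is exactly $\eps_k(\delta)$ for cross-entropy, and is of order $(k\delta)^{1/3}$ for bounded convex losses with the best surrogate. For squared error it is determined, up to a constant, by the overlap of the covariates.

\paragraph{Limitations} Our lower bounds concern the worst $\delta$-fit on the worst instance, and a particular training algorithm may do better. The mixtures are defined through population risks and need an upper bound on $\delta$. The mixture in Theorem~\ref{thm:overlap} comes from a fixed-point theorem, and we give no efficient way to find it. We have not tested the barrier objective experimentally.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Number the groups $1,\dots,k$ and write $R(f)$ for the vector of their risks. Let $\cK$ be the closure of
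\[
\{r\in\mathbb R^k:\ r\ge R(f)\text{ coordinatewise for some }f\in\cF\}.
\]
This set is nonempty because $V<\infty$. It lies in $[0,\infty)^k$ and is closed under increasing coordinates. For every mixture $\pi$ with positive entries, $H(\pi)=\inf_{s\in\cK}\pi\cdot s$.

\begin{lemma}
\label{lem:barrier}
Suppose $\cK$ is convex and $\eta>0$. Then $J_\eta$ has a unique maximizer $\lambda$. The vector $r$ given by
\begin{equation}
\label{eq:r}
r_j=H(\lambda)+k\eta-\eta/\lambda_j
\end{equation}
belongs to $\cK$ and satisfies $\lambda\cdot r=H(\lambda)$.
\end{lemma}
\begin{proof}
On the open simplex $H$ is concave and bounded, hence continuous. The barrier is strictly concave and tends to $-\infty$ at the boundary. So there is a unique maximizer $\lambda$. The identity $\lambda\cdot r=H(\lambda)$ is immediate. For $\pi$ in the open simplex and $\tau\in(0,1]$, concavity of $H$ gives
\[
0\ge J_\eta(\lambda+\tau(\pi-\lambda))-J_\eta(\lambda)\ge\tau\big(H(\pi)-H(\lambda)\big)+\eta\sum_j\log\big(1+\tau(\pi_j/\lambda_j-1)\big).
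\]
Dividing by $\tau$ and letting $\tau\to0$ shows that $H(\pi)\le\pi\cdot r$.

If $r\notin\cK$, strict separation gives a vector $a$ with $a\cdot r<\inf_{s\in\cK}a\cdot s$. We have $a\ge0$ because $\cK$ is closed under increasing coordinates. Since $\cK\subset[0,\infty)^k$, the strict inequality survives adding a small positive number to each entry of $a$. Normalizing gives $\pi$ in the open simplex with $\pi\cdot r<H(\pi)$, a contradiction.
\end{proof}

The numbers $u,v$ defining $\eps_k(t)$ satisfy
\begin{equation}
\label{eq:uv}
e^{-u}+(k-1)e^{-v}=k,\qquad u+(k-1)v=kt .
\end{equation}

\begin{proof}[Proof of part (a)]
Replacing $(\cL,\delta,\eta)$ by $(\alpha\cL,\alpha\delta,\alpha\eta)$, we may assume $\alpha=1$. For $\tau\in[0,1]$ let
\[
\Psi_\tau(a,b)=-\log\big((1-\tau)e^{-a}+\tau e^{-b}\big).
\]
This function is continuous, nondecreasing and concave in $(a,b)$. For $f,g\in\cF$ with finite risks, exp-concavity followed by Jensen's inequality gives $R_j((1-\tau)g+\tau f)\le\Psi_\tau(R_j(g),R_j(f))$. Hence $\cK$ is closed under applying $\Psi_\tau$ coordinatewise. As $\Psi_\tau(a,b)\le(1-\tau)a+\tau b$, the set $\cK$ is convex. Let $\lambda$ and $r$ be as in Lemma~\ref{lem:barrier}.

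Let $f$ be a $\delta$-fit of $\lambda$. The vector $s=R(f)$ is finite because all weights are positive. Put $d=s-r$. The function $\tau\mapsto\sum_j\lambda_j\Psi_\tau(r_j,s_j)$ is at least $H(\lambda)$, with equality at $\tau=0$. So its derivative at $0$, which is $\sum_j\lambda_j(1-e^{-d_j})$, is nonnegative. We therefore have
\begin{equation}
\label{eq:central}
\sum_j\lambda_jd_j\le\delta,\qquad\sum_j\lambda_je^{-d_j}\le1 .
\end{equation}

Take $u,v$ for $t=\delta$, and put $A=e^{-u}<B=e^{-v}$. Fix a group $i$. Bound $e^{-d_i}$ below by its tangent at $u$, and each other $e^{-d_j}$ by its tangent at $v$. With~\eqref{eq:central} this gives
\begin{equation}
\label{eq:tangent}
1\ge\lambda_iA(1+u-d_i)+B\big[(1-\lambda_i)(1+v)-\delta+\lambda_id_i\big].
\end{equation}
Since $\eta=\big(1+B\delta-B(1+v)\big)/(B-A)$, this rearranges to
\[
d_i\le\frac{\eta}{\lambda_i}+c,\qquad\text{where }c=\frac{B(1+v)-A(1+u)}{B-A}.
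\]
By~\eqref{eq:uv}, substituting $1/k$ for $\lambda_i$ and $u$ for $d_i$ makes~\eqref{eq:tangent} an equality. Hence $c=u-k\eta$. Adding~\eqref{eq:r}, the terms $\eta/\lambda_i$ cancel and $s_i\le H(\lambda)+u$. The second inequality of the theorem follows from $H\le V$ and~\eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of part (b)]
Take one input, labels $1,\dots,k$, and let $p_j$ always produce label $j$. A model is a probability vector $f$, with $R_j(f)=-\log f_j$. So $V=\log k$ and $R_\lambda(f)-H(\lambda)=\mathrm{KL}(\lambda\|f)$.

Let $u=\eps_k(\delta)$. Given any $\lambda$, choose $i$ with $\lambda_i\le1/k$. If $\lambda_i\le e^{-u}/k$, take $f=\lambda$. Otherwise take $f_i=e^{-u}/k$ and make the other entries proportional to those of $\lambda$. Then
\[
\mathrm{KL}(\lambda\|f)=\kl(\lambda_i\|e^{-u}/k)\le\kl(1/k\,\|\,e^{-u}/k)=\delta,
\]
because $\kl(a\|b)$ increases in $a$ for $a\ge b$. In both cases $f$ is a $\delta$-fit with $R_i(f)\ge V+u$. Thus $\Phi_P(\delta)\ge u$, and part (a) gives equality.
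\end{proof}

\begin{proof}[Proof of~\eqref{eq:size}]
Let $\phi(x)=x+e^{-x}-1\ge0$. By~\eqref{eq:uv}, $\phi(u)+(k-1)\phi(v)=kt$. The inequality $e^{-u}\ge(2-u)/(2+u)$ gives $u^2/(2+u)\le\phi(u)\le kt$, so $u\le\sqrt{2kt}+kt$. Next, $v<0$ gives $u\ge kt$. Finally, $e^{-v}\le2$ gives $\phi(v)\le v^2$, and~\eqref{eq:uv} gives $|v|\le u/(k-1)$. Hence $kt\le u^2/2+u^2/(k-1)\le3u^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

\begin{proof}[Proof of part (a)]
The function $e^{-\alpha\cS}=1-\alpha\cL$ is concave, so Theorem~\ref{thm:main} applies to $\cS$. Since $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$, we have $\cL\le\cS\le\cL+\alpha M^2$. With $z=(k\delta/M)^{1/3}\le1$ we obtain
\[
\max_pR_p(f)-H(\lambda)\le\alpha M^2+\sqrt{2k\delta/\alpha}+k\delta=M\big(z/2+2z+z^3\big)\le4Mz.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\eps=(k\delta)^{1/3}/80\le1/80$ and $n=\lfloor k/2\rfloor\ge k/3$. Suppose for contradiction that every instance with at most $k$ groups has a mixture whose $\delta$-fits under $\cS$ all have gap at most $\eps$. For $q\in[0,1]$ put
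\[
\cS_q(o)=(1-q)\cS(o,0)+q\cS(o,1),\qquad e_q(o)=\cS_q(o)-\inf_{o'}\cS_q(o').
\]
We show that $\cS$ must distinguish many outputs using label probabilities close to $1/2$, and that a bounded loss cannot do so.

\emph{Step 1: if $o\in[1/3,2/3]$ and $e_q(o)\le\delta$, then $|q-1/2|\le3\eps/2$.} Take one input and one group, whose label is $1$ with probability $q$. The risk of $o$ is $q+(1-2q)o$. So $o$ is a $\delta$-fit with gap at least $|1-2q|/3$.

\emph{Step 2: for each $\theta\in[1/3,2/3]$ there is a $q$ such that $e_q(o)<n\delta$ implies $|o-\theta|\le3\eps$.} Take inputs $x_0,\dots,x_n$ and two groups for each $j=1,\dots,n$. The first produces $(x_j,0)$ with probability $1-\theta$. The second produces $(x_j,1)$ with probability $\theta$. Both otherwise produce $(x_0,0)$. Their risks are at least $(1-\theta)f(x_j)$ and $\theta(1-f(x_j))$, with equality when $f(x_0)=0$. Thus $V=\theta(1-\theta)$ and $\gap(f)\ge|f(x_j)-\theta|/3$ for every $j\ge1$.

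Under the assumed mixture, some $x_j$ with $j\ge1$ has mass at most $1/n$. Let $q$ be the conditional probability of label $1$ there, chosen arbitrarily if the mass is zero. If $e_q(o)<n\delta$, predicting $o$ at $x_j$ adds less than $\delta$ to the excess surrogate risk. Nearly optimal predictions elsewhere complete this to a $\delta$-fit. Hence $|o-\theta|\le3\eps$.

\emph{Step 3: counting.} Let $N=\lfloor(1/3-6\eps)/(7\eps)\rfloor\ge1/(42\eps)$, and let $\theta_l=1/3+3\eps+7\eps l$ for $l=0,\dots,N$. Take $q_l$ from Step~2, and $o_l$ with $e_{q_l}(o_l)\le\delta/2$. Then $|o_l-\theta_l|\le3\eps$, so $o_l\in[1/3,2/3]$. By Step~1 all the $q_l$ lie in an interval of length $3\eps$.

For $l\ne l'$ we have $|o_{l'}-\theta_l|\ge4\eps$. Step~2 gives $e_{q_l}(o_{l'})\ge n\delta$, and so $\cS_{q_l}(o_{l'})-\cS_{q_l}(o_l)\ge n\delta/2$. Add the same inequality with $l$ and $l'$ exchanged. With $b_l=\cS(o_l,1)-\cS(o_l,0)\in[-2,2]$, the result is
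\[
(q_{l'}-q_l)(b_l-b_{l'})\ge n\delta .
\]
Reorder the indices so that $q_l$ increases. Then $b_l$ decreases, and by Cauchy--Schwarz
\[
N\sqrt{n\delta}\le\sum_{l=1}^N\sqrt{(q_l-q_{l-1})(b_{l-1}-b_l)}\le\sqrt{3\eps\cdot4}.
\]
Therefore $k\delta\le3n\delta\le36\cdot42^2\eps^3<80^3\eps^3=k\delta$, a contradiction.
\end{proof}

\subsection{Proofs of Facts~\ref{fact:approx} and~\ref{fact:l2}}
\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:approx}]
Again assume $\alpha=1$. Let $\lambda^*$ be the exact maximizer, let $r$ be its vector from Lemma~\ref{lem:barrier}, and put $z_j=\lambda_j/\lambda_j^*$. By~\eqref{eq:r},
\[
\delta\ge J_\eta(\lambda^*)-J_\eta(\lambda)=\big[\lambda\cdot r-H(\lambda)\big]+\eta\sum_j(z_j-1-\log z_j).
\]
All terms on the right are nonnegative. So $\lambda\cdot r\le H(\lambda)+\delta$. Also $z_j-1-\log z_j\le1/8$, which forces $z_j\ge1/2$.

Let $s$ be the risk vector of a $\delta$-fit of $\lambda$, and let $d=s-r$. The vector with entries $\Psi_{1/2}(r_j,s_j)=(r_j+s_j)/2-\log\cosh(d_j/2)$ lies in $\cK$. Hence $\sum_j\lambda_j\log\cosh(d_j/2)\le\delta$. Fix $i$ and put $x=1/\lambda_i^*$, so that $\log\cosh(d_i/2)\le2\delta x$. For $a\ge0$ we have $\operatorname{arcosh}(e^a)=a+\log(1+\sqrt{1-e^{-2a}})\le a+\sqrt{2a}$. Thus $d_i\le4\delta x+4\sqrt{\delta x}$. Using $4\delta\le\eta/2$,
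\[
s_i-V\le k\eta-\eta x/2+4\sqrt{\delta x}\le k\eta+8\delta/\eta\le8k\delta+2\sqrt{8k\delta}\le8k\delta+6\sqrt{k\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:l2}]
By Minkowski's inequality each $\sqrt{R_j}$ is convex. So for $r,s\in\cK$, the vector with entries $((1-\tau)\sqrt{r_j}+\tau\sqrt{s_j})^2$ lies in $\cK$. In particular $\cK$ is convex. Take $\lambda,r$ from Lemma~\ref{lem:barrier} and $s=R(f)$. Differentiating at $\tau=0$ as before gives $\sum_j\lambda_j\sqrt{r_j}(\sqrt{s_j}-\sqrt{r_j})\ge0$. Hence $\sum_j\lambda_j(\sqrt{s_j}-\sqrt{r_j})^2\le\lambda\cdot(s-r)\le\delta$. By Cauchy--Schwarz and~\eqref{eq:r},
\[
s_i\le\big(\sqrt{r_i}+\sqrt{\delta/\lambda_i}\big)^2\le(r_i+\eta/\lambda_i)(1+\delta/\eta)\le(V+k\eta)(1+\delta/\eta)=\big(\sqrt V+\sqrt{k\delta}\big)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}
\label{app:overlap}

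Write $\mu_p$ for the covariate law of $p$, write $\mu_\lambda=\sum_p\lambda_p\mu_p$, and let $\rho_{f,g}(x)=\rho(f(x),g(x))$. Since $(f+g)/2\in\cF$, the definition of a curved loss gives
\begin{equation}
\label{eq:curved}
R_p(f)\le R_p(g)+G\int\rho_{f,g}\,d\mu_p,\qquad
m\int\rho_{f,g}^2\,d\mu_\lambda\le\frac{R_\lambda(f)+R_\lambda(g)}2-H(\lambda).
\end{equation}
The first inequality and $V<\infty$ show that the risks are uniformly bounded. So for finite $P$, the function $H$ is continuous on the closed simplex. The upper bound uses the following classical result.

\begin{lemma}[\citealp{kkm}]
\label{lem:kkm}
Let $P$ be finite and let $E_p\subset\Delta^P$ be closed for each $p\in P$. Suppose every $\lambda\in\Delta^P$ lies in some $E_p$ with $\lambda_p>0$. Then $\bigcap_pE_p$ is nonempty.
\end{lemma}

\begin{proof}[Proof of the upper bound]
Let $\omega=\omega_\cM(\delta/m)$. Let $E_p$ be the set of $\lambda$ such that every $f$ with $R_\lambda(f)<H(\lambda)+2\delta$ has $R_p(f)\le V+G\omega$. Its complement is a union of open sets, so $E_p$ is closed.

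Suppose some $\lambda$ lies outside $E_p$ for every $p$ in its support, and choose a witness $f_p$ for each such $p$. Let $g$ be a $\gamma$-fit of $\lambda$. For small enough $\gamma$, the second inequality in~\eqref{eq:curved} gives $\int\rho_{f_p,g}^2\,d\mu_\lambda\le\delta/m$ for all these $p$. The first then gives
\[
\sum_p\lambda_pR_p(f_p)\le R_\lambda(g)+G\sum_p\lambda_p\,w_{\delta/m}(\mu_p,\mu_\lambda)\le V+\gamma+G\omega .
\]
Letting $\gamma\to0$ contradicts $R_p(f_p)>V+G\omega$. So Lemma~\ref{lem:kkm} applies, and any $\lambda\in\bigcap_pE_p$ shows that $\Phi_P(\delta)\le G\omega$.
\end{proof}

The lower bound takes two lemmas. For $Q\subset\cM$, let $P_Q$ contain two distributions for each $\mu\in Q$. Both have covariate law $\mu$. One always has label $1$, and the other always has label $-1$.

\begin{lemma}
\label{lem:signs}
In bounded regression on $P_Q$, suppose all $\delta$-fits of $\lambda$ have gap at most $\eps$. Then $\mu_\lambda\in\Conv(Q)$ satisfies $w_\delta(\mu,\mu_\lambda)\le\eps$ for every $\mu\in Q$.
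\end{lemma}
\begin{proof}
The two risks associated with $\mu$ are $1+\int f^2d\mu\pm2\int f\,d\mu$. So $V=1$ and $\gap(f)\ge2|\int f\,d\mu|$. Let $f_\lambda:\cX\to[-1,1]$ be the conditional mean of the label under the mixture. Then $R_\lambda(f)-H(\lambda)=\int(f-f_\lambda)^2d\mu_\lambda$.

Given $0\le g\le1$ with $\int g^2d\mu_\lambda\le\delta$, put $f^\pm=f_\lambda+\frac g2(\pm1-f_\lambda)$. Both functions take values in $[-1,1]$ and satisfy $|f^\pm-f_\lambda|\le g$, so both are $\delta$-fits. Since $f^+-f^-=g$, we get $\int g\,d\mu\le\eps/2+\eps/2$.
\end{proof}

\begin{lemma}
\label{lem:peel}
Suppose that for every finite nonempty $Q\subset\cM$, some $\nu\in\Conv(Q)$ satisfies $w_\delta(\mu,\nu)\le\eps$ for all $\mu\in Q$. Then $\omega_\cM(\delta)\le2\eps$.
\end{lemma}
\begin{proof}
Fix $\lambda\in\Delta^\cM$. We remove its weight in stages. At stage $t$, let $Q_t$ be the support of the remaining weight. Let $\pi^t\in\Delta^{Q_t}$ be the weights of the law $\nu_t$ that the hypothesis gives for $Q_t$. Subtract $a_t\pi^t$, where $a_t>0$ is as large as possible without making an entry negative. Each stage shrinks the support. After finitely many stages we therefore have $\mu_\lambda=\sum_ta_t\nu_t$ and $\sum_ta_t=1$.

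For $\mu\in Q_1$ let $\tau_\mu=\sum_{t:\mu\in Q_t}a_t\in(0,1]$. Suppose $0\le g\le1$ and $\int g^2d\mu_\lambda\le\delta$. Then some $t$ with $\mu\in Q_t$ has $\int g^2d\nu_t\le\delta/\tau_\mu$. So $\sqrt{\tau_\mu}\,g$ is admissible in the definition of $w_\delta(\mu,\nu_t)$. This proves $w_\delta(\mu,\mu_\lambda)\le\eps/\sqrt{\tau_\mu}$.

A law with $\tau_\mu\le s$ has lost all of its weight by the time total weight $s$ has been removed. Hence $\sum_{\mu:\tau_\mu\le s}\lambda_\mu\le s$ for all $s\in[0,1]$. In other words, under $\lambda$ the variable $\tau_\mu$ stochastically dominates a uniform variable on $[0,1]$. It follows that
\[
\sum_\mu\lambda_\mu\,w_\delta(\mu,\mu_\lambda)\le\eps\int_0^1s^{-1/2}\,ds=2\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Take any $\eps>\sup_P\Phi_P(\delta)$. Lemma~\ref{lem:signs}, applied to each finite $Q$, gives the hypothesis of Lemma~\ref{lem:peel}. So $\omega_\cM(\delta)\le2\eps$.
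\end{proof}

\paragraph{Remark on Condition~\eqref{eq:cover}} Fix $\lambda\in\Delta^\cM$, and identify $\nu$ and the laws in the support of $\lambda$ with their densities under a common dominating measure. Put $b_\mu=\min(\mu,C\nu)$. Condition~\eqref{eq:cover} with $A=\{\mu>C\nu\}$ gives $\int(\mu-b_\mu)\le\beta$. Also $b_\mu^2\le C\nu\mu$. If $0\le g_\mu\le1$ and $\int g_\mu^2\mu_\lambda\le\delta$ for each $\mu$, Cauchy--Schwarz gives
\[
\sum_\mu\lambda_\mu\int g_\mu\,\mu\le\beta+\sqrt\delta\,\Big(\sum_\mu\lambda_\mu\int_{\{\mu_\lambda>0\}}\frac{b_\mu^2}{\mu_\lambda}\Big)^{1/2}\le\beta+\sqrt{C\delta}.
\]
This is the bound on $\omega_\cM(\delta)$ claimed in Section~\ref{sec:overlap}.

\subsection{Proofs of Theorem~\ref{thm:infinite} and Corollary~\ref{cor:ui}}
\label{app:infinite}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $T=\lceil G/\delta\rceil$, let $\eps$ be the claimed bound, and suppose the claim fails. Then we can choose pairs $(p_t,f_t)$ for $t=1,\dots,T$ such that
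\begin{equation}
\label{eq:violate}
R_{p_t}(f_t)>V+\eps,
\end{equation}
and such that for $t\ge2$ the model $f_t$ is a $\delta$-fit of the average of $p_1,\dots,p_{t-1}$. Repetitions are allowed.

Put $Z_t=\sum_{j\le t}R_{p_j}$ and $Z_t^*=\inf_\cF Z_t$, with $Z_0=0$. For $0<\gamma\le\delta$ choose $g_t$ with $Z_t(g_t)\le Z_t^*+\gamma$. Then $R_{p_t}(g_t)\le Z_t^*-Z_{t-1}^*+\gamma$, and so $\sum_tR_{p_t}(g_t)\le T(V+\gamma)$. Writing $\rho_t=\rho_{f_t,g_t}$ and $\mu_t=\mu_{p_t}$, the first inequality in~\eqref{eq:curved} gives
\begin{equation}
\label{eq:leader}
\sum_tR_{p_t}(f_t)\le T(V+\gamma)+G\sum_t\int\rho_t\,d\mu_t .
\end{equation}
Any two models differ in risk by at most $G$, so $Z_t(f_t)\le Z_t^*+(t-1)\delta+G$. The second inequality in~\eqref{eq:curved}, applied to the average of $p_1,\dots,p_t$, now yields
\[
\int\rho_t^2\,d(\mu_1+\dots+\mu_t)\le\frac{(t-1)\delta+G+\gamma}{2m}\le\sigma T .
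\]

Identify $\nu,\mu_1,\dots,\mu_T$ with their densities under their sum. Put $D_t=\sigma T\nu+\mu_1+\dots+\mu_t$ and $b_t=\min(\mu_t,C\nu)$. Then $\int\rho_t^2D_t\le2\sigma T$ and $\int(\mu_t-b_t)\le\beta$. Each $b_t$ vanishes outside $\{\nu>0\}$, and we take the remaining integrals over this set. There $b_t^2\le C\nu\mu_t$ and $\mu_t/D_t=1-D_{t-1}/D_t\le\log(D_t/D_{t-1})$. By Jensen's inequality,
\[
\sum_t\int\frac{b_t^2}{D_t}\le C\int\nu\log\frac{D_T}{\sigma T\nu}\le C\log(1+1/\sigma).
\]
Cauchy--Schwarz then gives
\[
\sum_t\int\rho_t\,d\mu_t\le T\beta+\sum_t\int\rho_tb_t\le T\beta+\sqrt{2\sigma T^2\cdot C\log(1+1/\sigma)}=\frac{T\eps}G .
\]
Substituting in~\eqref{eq:leader} and letting $\gamma\to0$ contradicts~\eqref{eq:violate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ui}]
If $\cM$ is uniformly integrable, Theorem~\ref{thm:infinite} gives $\limsup_{\delta\to0}\Phi_P(\delta)\le G\beta$ for every $\beta>0$.

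Conversely, suppose $\Phi_{P_\cM}(\delta)\to0$, and fix $\beta>0$. Lemma~\ref{lem:signs} with $Q=\cM$ gives $\delta>0$ and $\nu\in\Conv(\cM)$ with $w_\delta(\mu,\nu)\le\beta$ for all $\mu\in\cM$. If $\nu(A)\le\delta$, taking $g$ to be the indicator of $A$ shows $\mu(A)\le\beta$. Otherwise $\mu(A)\le1\le\nu(A)/\delta$. So~\eqref{eq:cover} holds with $C=1/\delta$.
\end{proof}

\end{document}
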